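# Adaptive estimation in a shifted curves model when only the Fourier phases of the shift density are known

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate a mean pattern from $n$ randomly shifted curves in white noise. The Fourier coefficients of the shift density decay like $|\ell|^{-\delta}$, with $\delta>1$, but only their arguments are known. These arguments vanish for every symmetric law with a non-vanishing characteristic function. We construct an estimator that uses neither $\delta$ nor the smoothness of the pattern, and we bound its quadratic risk over the Besov balls $B^s_{p,r}$ of the regular zone. For $s<\delta-1/2$, it beats by a power of $n$ the rate proved for block thresholding with a known density, and it is minimax if $p\ge2$. For $s\ge\delta-1/2$, it attains $n^{-s/(2s+1)}$, which is minimax when the moduli of the coefficients are unknown. If these moduli are non-increasing and $p\ge2$, the same estimator attains the known-density rate for all $s<\delta$, whereas no estimator does so for $s>\delta$.

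**Keywords** Mean pattern estimation · Blind deconvolution · Minimax rates · Phase synchronization · Selection by tests

## 1 Introduction

### 1.1 Model and motivation

We observe $n$ curves
$$dY_m(t)=f(t-\tau_m)\,dt+\epsilon\,dW_m(t),\qquad t\in[0,1],\quad m\in\{1,\dots,n\}.\tag{1}$$
The pattern $f$ is real, one-periodic and square-integrable, and $\epsilon>0$ is fixed. The $W_m$ are independent standard Brownian motions. The unobserved shifts $\tau_m$ are i.i.d. with density $g$ on $[0,1)$ and are independent of the $W_m$. We write
$$\mathcal F(h)(\ell)=\int_0^1h(t)e^{-2i\pi\ell t}dt,\qquad\theta_\ell=\mathcal F(f)(\ell),\qquad\gamma_\ell=\mathcal F(g)(\ell).$$

Suppose that $g$ is known and that $|\gamma_\ell|$ is of order $|\ell|^{-\delta}$. Bigot and Gadat (2010) deconvolve the average curve and reach, over the Besov balls of the regular zone and up to a logarithm, the rate
$$r_n=n^{-2s/(2s+2\delta+1)}.$$
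They prove a matching lower bound for $s>2\delta+1$. Oracle inequalities are given by Bigot, Gadat and Marteau (2010). Using block thresholding, Chesneau and Fadili (2009, Theorem 1) obtain $r_n$ for $p\ge2$ and $r_n(\log n)^{2s/(2s+2\delta+1)}$ for $p<2$. Their procedure requires $g$, $\delta$ and a bound on $\sup_\ell|\theta_\ell|$.

In practice $g$ is rarely available. For this situation, Bigot and Gadat (2010) propose a Fréchet mean, and Bontemps and Gadat (2014) prove logarithmic posterior contraction rates. Work on multi-reference alignment shows that second moments can determine $f$, under conditions on the zeros or the decay of its Fourier transform; see Abbe et al. (2019) and Al-Ghattas et al. (2025). Besov balls impose no such lower bounds on the transform. Some information on $g$ is indispensable, since $(f,g)$ and $(f(\cdot-x),g(\cdot+x))$ generate the same data.

### 1.2 Contribution

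We assume that only the arguments of the $\gamma_\ell$ are known. The average curve then carries the phases of the $\theta_\ell$, as in the deconvolution method of Delaigle and Hall (2016). Their moduli can be read from the power spectrum of the individual curves.

For $p\ge2$ and $\delta>1$, we show that the minimax rate is $n^{-e}$, with $e$ as follows.

| Information on $g$ | $s\le\delta-\frac12$ | $\delta-\frac12<s<\delta$ | $s\ge\delta$ |
|---|---|---|---|
| arguments only | $\frac{s(2\delta-1)}{\delta(2s+2\delta-1)}$ | $\frac{s}{2s+1}$ | $\frac{s}{2s+1}$ |
| arguments, and moduli non-increasing | $\frac{s(2\delta-1)}{\delta(2s+2\delta-1)}$ | $\frac{2s}{2s+2\delta+1}$ | $\frac{2s}{4s+1}$, up to a logarithm |
| $g$ known (benchmark) | $\frac{s(2\delta-1)}{\delta(2s+2\delta-1)}$ | $\frac{2s}{2s+2\delta+1}$ | $\frac{2s}{2s+2\delta+1}$ |

A single adaptive estimator attains the first two rows. Its guarantee in the first row extends to $p<2$ in the regular zone, with a different rate when $s<\delta-1/2$. Hence, throughout the regular zone, the theorem of Chesneau and Fadili survives without the moduli of the $\gamma_\ell$ exactly when $s\le\delta-1/2$. Below this value its rate is also improved by a power of $n$.

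The estimator selects among candidates by pairwise tests, following Birgé (2006). The main point is to design tests that remain valid whatever the unknown $|\gamma_\ell|$ are. One of them is modeled on the robust test of Baraud (2011). Some candidates come from a multiscale form of angular synchronization (Singer 2011). The lower bounds use a moment expansion in the manner of Bandeira, Niles-Weed and Rigollet (2020).

### 1.3 Paper organization

Section 2 recalls wavelets and Besov balls. Section 3 gives the assumptions on $g$ and the basic statistics. Section 4 defines the estimator, Section 5 states the results, and Section 6 contains the proofs.

## 2 Wavelets and Besov balls

### 2.1 Periodized Meyer wavelets

Let $\{1\}\cup\{\psi_{j,k};\ j\ge0,\ 0\le k<2^j\}$ be the real periodized Meyer basis (Meyer 1992), and set $\beta_{j,k}=\int_0^1f\psi_{j,k}$. The coefficient $\mathcal F(\psi_{j,k})(\ell)$ has modulus at most $2^{-j/2}$ and vanishes unless $2^j/3<|\ell|<2^{j+2}/3$.

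Throughout the paper,
$$K=2^j,\qquad I_j=\{K,\dots,2K-1\},\qquad\theta^{(j)}=(\theta_\ell)_{\ell\in I_j}.$$
Only the scales $j$, $j+1$ and $j+2$ contribute to $\theta^{(j)}$. If $\beta^{(j)}\in\mathbb R^{7K}$ collects their coefficients, then $\theta^{(j)}=\Pi_j\beta^{(j)}$, where $\Pi_j$ is a known linear map of norm at most one. The symbol $\|\cdot\|$ denotes the Euclidean, Frobenius or $\mathbb L^2$ norm.

### 2.2 Besov balls

Let $s,M>0$ and $p,r\in[1,\infty)$. The ball $B^s_{p,r}(M)$ consists of the $f$ such that
$$|\theta_0|+\Big(\sum_{j\ge0}\big(2^{j(s+1/2-1/p)}\|(\beta_{j,k})_k\|_p\big)^r\Big)^{1/r}\le M.$$
Put $p_0=p\wedge2$ and $s_0=s+1/2-1/p_0$. By the Hölder inequality, every $f$ in this ball satisfies
$$\|\theta^{(j)}\|\le\|\beta^{(j)}\|_{p_0}\le C_0K^{-s_0},\tag{2}$$
where $C_0$ depends only on $s$, $p$ and $M$. The *regular zone* is defined by
$$s>(2\delta+1)(1/p_0-1/2).\tag{R}$$
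For $p\ge2$ this only says that $s>0$.

## 3 Preliminaries

### 3.1 Assumptions on the density $g$

We suppose that, for some *unknown* $\delta>1$ and $c_g,C_g>0$,
$$c_g|\ell|^{-\delta}\le|\gamma_\ell|\le C_g|\ell|^{-\delta},\qquad\ell\ne0.\tag{A$_g$}$$
We replace the knowledge of $g$ by the weaker assumption that
$$\text{the numbers }\omega_\ell=\gamma_\ell/|\gamma_\ell|\text{ are known.}\tag{P$_g$}$$

If the shifts are the reductions modulo one of symmetric variables whose characteristic function has no real zero, then $\omega_\ell=1$ for all $\ell$. Laplace shifts of unknown scale $\sigma$ are an example. In that case $\gamma_\ell=(1+4\pi^2\sigma^2\ell^2)^{-1}$, so $\delta=2$ and the moduli are non-increasing.

### 3.2 Reformulation in the Fourier domain

Let $c_{m,\ell}=\int_0^1e^{-2i\pi\ell t}dY_m(t)$. For $\ell\ge1$,
$$c_{m,\ell}=\theta_\ell e^{-2i\pi\ell\tau_m}+\epsilon z_{m,\ell},$$
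where the $z_{m,\ell}$ are i.i.d. standard complex Gaussian variables. Given a subsample $\mathcal N$, let $\mathrm{av}$ denote the average over $m\in\mathcal N$. For $\ell\ne\ell'$, define
$$X_\ell=\overline{\omega_\ell}\,\mathrm{av}(c_{m,\ell}),\qquad Q_\ell=\mathrm{av}(|c_{m,\ell}|^2)-\epsilon^2,\qquad Z_{\ell,\ell'}=\overline{\omega_{\ell-\ell'}}\,\mathrm{av}(c_{m,\ell}\overline{c_{m,\ell'}}).$$
Their respective means are $|\gamma_\ell|\theta_\ell$, $|\theta_\ell|^2$ and $|\gamma_{\ell-\ell'}|\theta_\ell\overline{\theta_{\ell'}}$.

We have $|c_{m,\ell}|=|\theta_\ell+\epsilon z'_{m,\ell}|$, where the $z'_{m,\ell}=e^{2i\pi\ell\tau_m}z_{m,\ell}$ are again i.i.d. standard complex Gaussian. The variables $\xi_\ell=Q_\ell-|\theta_\ell|^2$ are therefore independent and centered, with
$$\mathbb E\xi_\ell^2=(\epsilon^4+2\epsilon^2|\theta_\ell|^2)/|\mathcal N|.\tag{3}$$

Let $x\in\mathbb C^{I_j}$, and let $H$ be a matrix indexed by $B\times B'$, where $B$ and $B'$ are disjoint subsets of $I_j$. Put $\varsigma^2=\|\theta^{(j)}\|^2+\epsilon^2$. Bounding the second moment of each summand conditionally on its shift gives
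$$\mathbb V\Big(\sum_\ell x_\ell X_\ell\Big)\le\frac{\varsigma^2\|x\|^2}{|\mathcal N|},\qquad\mathbb V\Big(\sum_{\ell,\ell'}H_{\ell,\ell'}Z_{\ell,\ell'}\Big)\le\frac{\varsigma^4\|H\|^2}{|\mathcal N|}.\tag{4}$$

## 4 The estimator

Split the curves into disjoint subsamples $\mathcal N_0,\mathcal N_1,\dots$ with $|\mathcal N_i|=\lfloor2^{-i-1}n\rfloor$. We estimate $\theta^{(j)}$ separately for each $K\le\sqrt n$. All maximizers and minimizers below are chosen measurably.

### 4.1 The candidates

Each candidate $u\in\mathbb C^{I_j}$ carries a weight $\Lambda_u$. The zero vector is a candidate, with weight $0$. There are three further families.

**Synchronized candidates.** The parameters are a power of two $b\in[2,n]$, an integer $L\ge0$ with $D=b^L\le K$, and $\alpha\in\{k/\log n;\ 0\le k\le\log^2n\}$. A block of length $b^t$ is an element of the partition of $I_j$ into intervals of that length.

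1. Using $\mathcal N_{L+2}$, set $y_\ell=\sqrt{(Q_\ell)_+}$.

2. For $t=1,\dots,L$, use $\mathcal N_{L+2-t}$ as follows. Each block of length $b^t$ is a union of blocks $B_1,\dots,B_b$ of length $b^{t-1}$. For $k\ne k'$, compute
$$G_{k,k'}=\sum_{\ell\in B_k}\sum_{\ell'\in B_{k'}}|\ell-\ell'|^\alpha Z_{\ell,\ell'}\,\overline{y_\ell}\,y_{\ell'}.$$
Choose $\zeta_1,\dots,\zeta_b$ of modulus one maximizing $\mathrm{Re}\sum_{k\ne k'}\overline{\zeta_k}\zeta_{k'}G_{k,k'}$. Multiply $y$ on $B_k$ by $\zeta_k$.

3. Using $\mathcal N_1$, compute $G=\sum_{\ell\in B}X_\ell\overline{y_\ell}$ on each block $B$ of length $D$. Multiply $y$ on $B$ by $G/|G|$, or by $1$ if $G=0$.

The final vector $y$ is the candidate. Its weight is $4\log n$.

**Isotonic candidates.** Let $1\le A\le A'\le n$ be powers of two. Using $\mathcal N_1$, let $\widehat\mu$ minimize
$$\sum_{\ell\in I_j}\big(\mu_\ell|X_\ell|^2+Q_\ell/\mu_\ell\big)$$
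over the non-decreasing sequences $\mu$ with values in $[A,A']$. The candidate is $(\widehat\mu_\ell X_\ell)_\ell$, with weight $4\log n$.

**Wavelet candidates.** These are the vectors $\Pi_j(hq)$, where $h\in[1/n,1]$ is an integer power of two, $q\in\mathbb Z^{7K}$ and $1\le\|q\|_1\le K$. The weight is
$$\|q\|_1\log(16eK/\|q\|_1)+4\log n.$$

### 4.2 The selection rule

If $K<\log n$, let $\widehat\theta^{(j)}$ be the synchronized candidate with $L=0$.

If $\log n\le K\le\sqrt n$, first replace every candidate by its projection onto the unit ball. For two candidates $u$ and $v$, set
$$d_\ell=|u_\ell|-|v_\ell|,\qquad\nu_\ell=\frac{d_\ell}{|u_\ell|+|v_\ell|},\qquad w_\ell=(|u_\ell|\wedge|v_\ell|)\Big(\frac{u_\ell}{|u_\ell|}-\frac{v_\ell}{|v_\ell|}\Big),$$
with $0/0=0$. The vector $d$ compares the moduli and $w$ compares the phases. Using $\mathcal N_0$, define
$$T(u,v)=\begin{cases}\sqrt n\,\|w\|^{-1}\,\mathrm{Re}\sum_{\ell\in I_j}X_\ell\overline{w_\ell},&\text{if }\|w\|>\|d\|,\\[4pt]\sqrt{n/K}\,\sum_{\ell\in I_j}\nu_\ell\big(Q_\ell-\tfrac12(|u_\ell|^2+|v_\ell|^2)\big),&\text{otherwise.}\end{cases}\tag{5}$$
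Given a constant $\lambda>0$, we say that $v$ *defeats* $u$ if
$$T(u,v)\le\lambda(\sqrt{\Lambda_u}-\sqrt{\Lambda_v}).$$
Let $\widehat\theta^{(j)}$ be a candidate minimizing
$$\Delta(u)=\max\{\|u-v\|;\ v\text{ defeats }u\}.$$

Finally, put $\widehat\theta^{(j)}=0$ for $K>\sqrt n$, and
$$\widehat f_n(t)=\frac1n\sum_{m=1}^nc_{m,0}+2\,\mathrm{Re}\sum_{j\ge0}\sum_{\ell\in I_j}\widehat\theta^{(j)}_\ell e^{2i\pi\ell t}.\tag{6}$$

For comparison, we also define a variant $\widehat f_n^{\,g}$ for known $g$. It has the additional candidate $(X_\ell/|\gamma_\ell|)_\ell$, computed on $\mathcal N_1$ and of weight $4\log n$. This candidate is the one used when $K<\log n$. The statistic (5) is replaced by
$$T(u,v)=\frac{\sqrt n}{\|u-v\|}\,\mathrm{Re}\sum_{\ell\in I_j}\Big(X_\ell-|\gamma_\ell|\frac{u_\ell+v_\ell}2\Big)\overline{(u_\ell-v_\ell)},\tag{7}$$
with $T(u,u)=0$.

## 5 Main results

### 5.1 Minimax theorems

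**Theorem 1** *Suppose that (A$_g$), (P$_g$) and (R) hold. Let $\widehat f_n$ be defined by (6), with $\lambda$ larger than a constant depending only on $\epsilon$. Then there is $C>0$ such that, for $n$ large enough,*
$$\sup_{f\in B^s_{p,r}(M)}\mathbb E\|\widehat f_n-f\|^2\le C\varphi_n,$$
*where*
$$\varphi_n=\begin{cases}n^{-s/(2s+1)},&\text{if }s\ge\delta-1/2,\\[4pt]\big(n^{-s_0/\delta}(\log n)^{2/p_0-1}\big)^{(2\delta-1)/(2s_0+2\delta-2/p_0)},&\text{if }s<\delta-1/2.\end{cases}$$
*The constant and the minimal sample size depend on $g$ only through $\delta$, $c_g$ and $C_g$.*

For $p\ge2$, the second rate is $n^{-s(2\delta-1)/(\delta(2s+2\delta-1))}$. For every $p$, its exponent exceeds that of $r_n$ by
$$\frac{(2\delta-1-2s)\,\big(s-(2\delta+1)(1/p_0-1/2)\big)}{\delta\,(2s_0+2\delta-2/p_0)(2s+2\delta+1)}>0.$$
This is compatible with the lower bound of Bigot and Gadat (2010), which requires $s>2\delta+1$. At $s=\delta-1/2$ we have $\varphi_n=r_n$.

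**Theorem 2** *Under the assumptions of Theorem 1, and with the same uniformity, the following bounds hold over $B^s_{p,r}(M)$.*

*(i) If $p\ge2$ and $(|\gamma_\ell|)_{\ell\ge1}$ is non-increasing, the same estimator also satisfies*
$$\mathbb E\|\widehat f_n-f\|^2\le C\big(r_n+(\log n/n)^{2s/(4s+1)}\big).$$

*(ii) If $g$ is known, then $\mathbb E\|\widehat f_n^{\,g}-f\|^2\le C(\varphi_n\wedge r_n)$.*

Part (ii) is never worse than the bound of Chesneau and Fadili, and it has no logarithmic loss relative to $r_n$ when $p<2$. For Gaussian inverse problems, the corresponding removal of the logarithm appears in Johnstone and Paul (2014).

For the lower bounds, fix a density $g_0$ satisfying (A$_g$), with coefficients $\gamma^0_\ell$. Define
$$\mathcal G(g_0)=\{g;\ \gamma_\ell/\gamma_\ell^0\in[1/4,1]\text{ for all }\ell\},\qquad R_n(\mathcal G)=\inf_{\widetilde f}\sup_{g\in\mathcal G}\sup_{f\in B^s_{p,r}(M)}\mathbb E\|\widetilde f-f\|^2.$$
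The members of $\mathcal G(g_0)$ share the same $\omega_\ell$ and satisfy (A$_g$) with common constants.

**Theorem 3** *Let $s,M>0$ and $p,r\in[1,\infty)$. There is $c>0$ such that, for $n$ large enough:*

*(i) $R_n(\mathcal G(g_0))\ge c\,n^{-s/(2s+1)}$;*

*(ii) $R_n(\{g_0,(1+g_0)/2\})\ge c\,n^{-2s/(4s+1)}$;*

*(iii) $R_n(\{g_0\})\ge c\,n^{-2s/(2s+2\delta+\vartheta)}$, where $\vartheta=1\wedge\frac{2s}{2\delta-1}$.*

If $g_0$ has non-increasing moduli, so do both densities in (ii). Combining the three theorems gives the following corollary.

**Corollary 1** *Under (R), $R_n(\mathcal G(g_0))$ is of exact order $\varphi_n$ if $p\ge2$ or $s\ge\delta-1/2$. For $p\ge2$, the table of Section 1.2 holds. Its rows refer respectively to $\mathcal G(g_0)$, to the members of $\mathcal G(g_0)$ with non-increasing moduli (when $g_0$ is one of them), and to $\{g_0\}$.*

Theorems 1 and 2 rest on two propositions. Both are stated under (A$_g$), (P$_g$) and (R), for $f\in B^s_{p,r}(M)$ and $n$ large enough. We write
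$$K_*=n^{1/(2\delta)},\qquad\mathcal R_j=\mathbb E\|\widehat\theta^{(j)}-\theta^{(j)}\|^2.$$

**Proposition 1** *Let $\log n\le K\le\sqrt n$, and let $\lambda$ be as in Theorem 1. For each candidate $u$ with deterministic parameters,*
$$\mathcal R_j\le C\Big(\mathbb E\|u-\theta^{(j)}\|^2+\frac{K^{2\delta}\Lambda_u}n+\sqrt{\frac{K\Lambda_u}n}+n^{-2}\Big).$$
*For $\widehat f_n^{\,g}$, the square root term can be deleted.*

**Proposition 2** *Let $K\le K_*$.*

*(i) Some synchronized candidate with deterministic parameters satisfies*
$$\mathbb E\|u-\theta^{(j)}\|^2\le C\big(K/\sqrt n+(K/K_*)^{2\delta-1}\big).$$
*If $K^2\le K_*$, one can take $L=0$, and the bound is $CK/\sqrt n$.*

*(ii) If $(|\gamma_\ell|)_{\ell\ge1}$ is non-increasing, some isotonic candidate with deterministic parameters satisfies*
$$\mathbb E\|u-\theta^{(j)}\|^2\le C\big(K^{2\delta+1}/n+\sqrt{K/n}\big).$$

### 5.2 On the tuning constant and the scope of the results

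The only tuning constant is $\lambda$. It depends on $\epsilon$ alone, which is determined by the quadratic variation of $Y_1$. No bound on $f$ has to be known.

Two gaps remain. We do not prove that $\varphi_n$ is optimal when $p<2$ and $s<\delta-1/2$. For non-increasing moduli and $s\ge\delta$, our upper and lower bounds differ by a logarithmic factor. We also make no claim of computational efficiency: the wavelet candidates, which are needed only for $p<2$, are exponentially numerous.

## 6 Proofs

Below, $c$ and $C$ are positive constants, independent of $f$, $j$ and $n$, that may change from line to line. The sample size is always large enough. By (2), $\|\theta^{(j)}\|\le1$ when $K\ge\log n$, so projecting a candidate onto the unit ball cannot increase its error. When $j$ is fixed, we write $\theta$ for $\theta^{(j)}$. By (A$_g$), $cK^{-\delta}\le|\gamma_\ell|\le CK^{-\delta}$ on $I_j$.

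### 6.1 Proof of Proposition 1

We condition on the subsamples other than $\mathcal N_0$, which fixes the candidates.

*The deviations of $T$.* For the first statistic in (5), and for (7), $T-\mathbb ET$ equals $\sqrt n/|\mathcal N_0|$ times a sum of $|\mathcal N_0|$ independent centered variables. Each of them is a variable bounded by $2$ plus a centered Gaussian variable of variance $\epsilon^2/2$. Hence $T-\mathbb ET$ is sub-Gaussian, with a constant depending only on $\epsilon$.

For the second statistic in (5),
$$T-\mathbb ET=\frac{\sqrt{n/K}}{|\mathcal N_0|}\sum_{m\in\mathcal N_0}\sum_{\ell\in I_j}\nu_\ell\big(|\theta_\ell+\epsilon z'_{m,\ell}|^2-|\theta_\ell|^2-\epsilon^2\big).$$
The summands are independent and centered. Since $|\nu_\ell|\le1$, their sub-exponential norms are bounded in terms of $\epsilon$. By the Bernstein inequality (Vershynin 2018, Theorem 2.8.1), the double sum exceeds $C(\sqrt{Knx}+x)$ in modulus with probability at most $2e^{-x}$, where $C$ depends only on $\epsilon$.

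In all cases, for $\lambda$ large enough in terms of $\epsilon$,
$$\mathbb P(|T-\mathbb ET|>\lambda\sqrt x)\le2e^{-x},\qquad0<x\le Kn.$$

For $1\le S\le K$, the number of $q\in\mathbb Z^{7K}$ with $\|q\|_1=S$ is at most $2^S\binom{7K+S-1}S\le(16eK/S)^S$. The other two families have $O(\log^4n)$ members. Hence the sum of $e^{-\Lambda_u}$ over all candidates of positive weight is at most $Cn^{-3}$. We apply the deviation bound with $x=\Lambda_u+\Lambda_v\le Kn$ and take a union bound. With probability at least $1-n^{-2}$,
$$|T(u,v)-\mathbb ET(u,v)|\le\lambda(\sqrt{\Lambda_u}+\sqrt{\Lambda_v})\quad\text{for all }u,v.\tag{8}$$

*The mean of $T$.* Put $\eta=\|u-\theta\|$ and $\rho=\|u-v\|$. Since $|u_\ell-v_\ell|\le|d_\ell|+|w_\ell|$, we have $\|d\|\vee\|w\|\ge\rho/2$.

Suppose that $\|w\|>\|d\|$. Whenever $w_\ell\ne0$,
$$\mathrm{Re}(u_\ell\overline{w_\ell})=\tfrac12|u_\ell|\,(|u_\ell|\wedge|v_\ell|)\,\Big|\frac{u_\ell}{|u_\ell|}-\frac{v_\ell}{|v_\ell|}\Big|^2\ge\tfrac12|w_\ell|^2.$$
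The Cauchy–Schwarz inequality then gives
$$\mathbb ET(u,v)\ge\sqrt n\,K^{-\delta}(c\rho-C\eta).\tag{9}$$
The same bound holds for (7), as one sees by writing $\theta-(u+v)/2=(\theta-u)+(u-v)/2$.

Suppose that $\|w\|\le\|d\|$. We have $\nu_\ell(|u_\ell|^2-|v_\ell|^2)=d_\ell^2$ and
$$|\nu_\ell|\,\big||\theta_\ell|^2-|u_\ell|^2\big|\le2|d_\ell||\theta_\ell-u_\ell|+|\theta_\ell-u_\ell|^2.$$
Therefore
$$\mathbb ET(u,v)\ge\sqrt{n/K}\,\big(\tfrac12\|d\|^2-2\|d\|\eta-\eta^2\big).\tag{10}$$

*Conclusion.* Assume (8). If $v$ defeats $u$, then $\mathbb ET(u,v)\le2\lambda\sqrt{\Lambda_u}$. By (9) and (10), either $\rho\le C\eta$ or
$$\rho^2\le C\big(K^{2\delta}\Lambda_u/n+\sqrt{K\Lambda_u/n}\big).$$
This bounds $\Delta(u)$. The square root term comes only from (10), so it is absent for (7).

Since $T(v,u)=-T(u,v)$, one of $u$ and $\widehat\theta^{(j)}$ defeats the other. Thus
$$\|\widehat\theta^{(j)}-u\|\le\Delta(u)\vee\Delta(\widehat\theta^{(j)})=\Delta(u).$$
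When (8) fails, the squared error is at most $4$. Taking expectations completes the proof. $\square$

### 6.2 Proof of Proposition 2

**(i)** Take $\alpha$ with $|\alpha-\delta|\le1/\log n$. Then, for distinct $\ell,\ell'\in I_j$,
$$\kappa_{\ell,\ell'}:=|\ell-\ell'|^\alpha|\gamma_{\ell-\ell'}|\in[c,C].$$
The subsamples in use satisfy $|\mathcal N_i|\ge2^{-i-2}n$. For a block $B$, let
$$e(B)=\min_{|\zeta|=1}\|\zeta y_B-\theta_B\|.$$
Until $b$ is chosen below, no constant depends on $b$ or $L$.

*One merging step.* Consider step $t$ on a block $B=B_1\cup\dots\cup B_b$, conditionally on the earlier steps. Rotating the vectors $y_{B_k}$ beforehand does not change the set of possible outputs. We may therefore assume that $\|y_{B_k}-\theta_{B_k}\|=e(B_k)$ for every $k$. Put
$$e^2=\sum_ke(B_k)^2,\qquad N_k=\|y_{B_k}\|,\qquad N=\|y_B\|.$$
Write $G_{k,k'}=P_{k,k'}+N_kN_{k'}E_{k,k'}$, where
$$P_{k,k'}=\sum_{\ell\in B_k}\sum_{\ell'\in B_{k'}}\kappa_{\ell,\ell'}|y_\ell|^2|y_{\ell'}|^2\ge cN_k^2N_{k'}^2,$$
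and where $E_{k,k'}=0$ if $k=k'$ or $N_kN_{k'}=0$. Split $E=E'+E''$, with $E'$ the conditional mean of $E$. The Cauchy–Schwarz inequality and (4) give
$$\|E'\|\le C\|\theta_B\theta_B^*-y_By_B^*\|\le C(Ne+e^2),\qquad\mathbb E\|E''\|\le Cb^{1+t\delta}2^{(L-t)/2}n^{-1/2}.\tag{11}$$

Let $\Gamma=\sum_{k,k'}N_k^2N_{k'}^2|\zeta_k-\zeta_{k'}|^2$. Comparing the maximizer with $(1,\dots,1)$ yields
$$c\,\Gamma\le\sum_{k\ne k'}P_{k,k'}\big(1-\mathrm{Re}\,\overline{\zeta_k}\zeta_{k'}\big)\le\sum_{k\ne k'}N_kN_{k'}|E_{k,k'}||\zeta_k-\zeta_{k'}|\le\sqrt\Gamma\,\|E\|.$$
Define $x\ge0$ by $x^2=\min_{k'}\sum_kN_k^2|\zeta_k-\zeta_{k'}|^2$. Then $x\le2N$ and
$$Nx\le\sqrt\Gamma\le C(Ne+e^2+\|E''\|).$$
If $Ne>e^2+\|E''\|$, this gives $x\le Ce$. Otherwise $x^2\le2Nx\le C(e^2+\|E''\|)$. After the step $e(B)\le e+x$, so in both cases
$$e(B)^2\le C(e^2+\|E''\|).\tag{12}$$

*The recursion.* Let $\eta_t$ be the maximum of $\mathbb Ee(B)^2$ over the blocks of length $b^t$, after step $t$. Since $(\sqrt{(Q_\ell)_+}-|\theta_\ell|)^2\le|\xi_\ell|$, (3) gives $\eta_0\le C2^{L/2}n^{-1/2}$. By (11) and (12),
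$$\eta_t\le C_1b\,\eta_{t-1}+C_1b^{1+t\delta}2^{(L-t)/2}n^{-1/2},$$
where $C_1$ does not depend on $b$. As $\delta>1$, we can fix $b$ with $b^{\delta-1}\ge4C_1$. The numbers $x_t=\eta_t\sqrt n\,b^{-t\delta}2^{-(L-t)/2}$ then satisfy $x_t\le x_{t-1}/2+C_1b$. They are therefore bounded, and
$$\eta_L\le CD^\delta/\sqrt n.$$

*The last step.* On a block $B$ of length $D$, we may again assume that $\|y_B-\theta_B\|=e(B)$. If $N=\|y_B\|=0$, the error is $e(B)$. Otherwise, let
$$P=\sum_{\ell\in B}|\gamma_\ell||y_\ell|^2\ge cK^{-\delta}N^2.$$
By (4), $|G-P|\le CK^{-\delta}Ne(B)+NV$ with $\mathbb EV^2\le C/n$. The rotation applied to $y_B$ is within $2|G-P|/P$ of $1$. The final error on $B$ is thus at most $C(e(B)+K^\delta V)$. Summing over the blocks gives
$$\mathbb E\|u-\theta\|^2\le C\,\frac KD\Big(\frac{D^\delta}{\sqrt n}+\frac{K^{2\delta}}n\Big).$$

If $K^2\le K_*$, then $K^{2\delta}\le\sqrt n$, and $D=1$ gives $CK/\sqrt n$. Otherwise, let $D$ be the largest power of $b$ not exceeding $K^2/K_*$, which is at most $K$. Both terms are then at most $C(K/K_*)^{2\delta-1}$.

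**(ii)** The sequence $\mu^*_\ell=1/|\gamma_\ell|$ is non-decreasing. It lies in an admissible interval $[A,A']$ with $A'/A\le C$. Products and moduli of vectors are taken coordinatewise. By (4),
$$\mathbb E\|\mu^*X-\theta\|^2\le CK^{2\delta+1}/n.\tag{13}$$
This bound does not use monotonicity.

Let $\xi^*=\max_{k\in I_j}|\sum_{\ell=K}^k\xi_\ell|$. The Doob inequality and (3) give $\mathbb E\xi^*\le C\sqrt{K/n}$. By Abel summation, $|\sum_\ell\xi_\ell/\mu_\ell|\le\xi^*/A$ for every admissible $\mu$. Moreover,
$$\mu_\ell|X_\ell|^2+\frac{Q_\ell}{\mu_\ell}=\frac{(\mu_\ell|X_\ell|-|\theta_\ell|)^2}{\mu_\ell}+2|X_\ell||\theta_\ell|+\frac{\xi_\ell}{\mu_\ell}.$$
Comparing $\widehat\mu$ with $\mu^*$ therefore yields
$$\big\|\widehat\mu|X|-|\theta|\big\|^2\le(A'/A)\big(\|\mu^*X-\theta\|^2+2\xi^*\big).$$
Finally,
$$\|\widehat\mu X-\theta\|\le\big\|(\widehat\mu-\mu^*)|X|\big\|+\|\mu^*X-\theta\|\le\big\|\widehat\mu|X|-|\theta|\big\|+2\|\mu^*X-\theta\|.$$
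The result follows from (13). $\square$

### 6.3 Proofs of Theorems 1 and 2

The risk equals $\epsilon^2/n+2\sum_j\mathcal R_j$. The terms $n^{-2}$ in Proposition 1 add up to $o(1/n)$, and we omit them. We treat the fine scales first, with a level-dependent sparsity as in Birgé and Massart (2000).

**Lemma 1** *Let $n^c\le S_0\le K_0$ for some fixed $c>0$. Put $\varphi=K_0^{-2s_0}S_0^{1-2/p_0}$ and $V=S_0\log(eK_0/S_0)$. Suppose that*
$$K_0^{2\delta}V/n\le C\varphi\qquad\text{and}\qquad\sqrt{K_0V/n}\le C\varphi.$$
*Then $\sum_{K>K_0}\mathcal R_j\le C\varphi$. For $\widehat f_n^{\,g}$, the second condition is not needed.*

*Proof.* Put $R=C_0K^{-s_0}$. By (2), we have $\mathcal R_j\le CR^2$: use the zero candidate if $K\le\sqrt n$, and $\widehat\theta^{(j)}=0$ otherwise. This settles the case $p\ge2$.

Let $p<2$. Condition (R) reads $2s_0>2\delta(2/p-1)$. We can thus choose $\kappa>2\delta$ such that
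$$\chi=2s_0-\kappa(2/p-1)\in(0,1].$$
For $K>K_0$, put $t=K/K_0$ and $S=S_0t^{-\kappa}$. Then $R^2S^{1-2/p}=C_0^2\varphi t^{-\chi}$.

If $S<\log n$, then $R^2\le C\varphi t^{-\chi}\log n$ and $t>(S_0/\log n)^{1/\kappa}$. These scales contribute $o(\varphi)$ in total.

If $S\ge\log n$, then $K^{2\delta}\le SK^{2\delta}\le S_0K_0^{2\delta}\le Cn\varphi$. Since $\varphi\to0$, this gives $K\le\sqrt n$. Let $h$ be the power of two in $[RS^{-1/p},2RS^{-1/p})$. We have $h\le1$ and $h^2\ge c\varphi/S_0\ge c/n$, so $h$ is admissible.

Obtain $q$ by rounding each coordinate of $\beta^{(j)}/h$ towards zero. Then
$$\|q\|_1\le(R/h)^p\le S\le K,\qquad\|\beta^{(j)}-hq\|^2\le R^ph^{2-p}\le C\varphi t^{-\chi}.$$
The weight of the candidate $\Pi_j(hq)$ is at most $CS\log(eK/S)\le CVt^{-\kappa}\log(et)$. Proposition 1 gives
$$\mathcal R_j\le C\varphi\Big(t^{-\chi}+t^{2\delta-\kappa}\log(et)+\sqrt{t^{1-\kappa}\log(et)}\Big).$$
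The last term is absent for $\widehat f_n^{\,g}$. Since $t>1$ runs through a geometric sequence, the sum is at most $C\varphi$. $\square$

*Proof of Theorem 1.* For $\log n\le K\le K_*/\log n$, the cost of a weight $4\log n$ in Proposition 1 is absorbed by the bound of Proposition 2(i). For $K<\log n$, that bound applies directly. Hence, for $K_0\le K_*/\log n$,
$$\sum_{K\le K_0}\mathcal R_j\le C\big(K_0/\sqrt n+(K_0/K_*)^{2\delta-1}\big).\tag{14}$$
The first term is the larger one exactly when $K_0^2\le K_*$.

Suppose that $s\ge\delta-1/2$. Take $K_0=S_0=n^{1/(4s+2)}$, so that $K_0^2\le K_*$. Then
$$\varphi=K_0^{-2s}=K_0/\sqrt n=\varphi_n,\qquad V=K_0,\qquad K_0^{2\delta}\le\sqrt n.$$
Both conditions of Lemma 1 hold, and (14) is at most $C\varphi_n$.

Suppose that $s<\delta-1/2$. Define $K_0$ by $(K_0/K_*)^{2\delta-1}=\varphi_n$, and put $S_0=K_*/(K_0\log n)$. Up to a power of $\log n$, $K_0$ equals $K_*$ raised to the power
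$$\frac{\delta-1/p_0}{s_0+\delta-1/p_0}\in(1/2,1).$$
Hence $n^c\le S_0\le K_0$ and $\sqrt{K_*}\le K_0\le K_*/\log n$. Substitution gives $K_0^{-2s_0}S_0^{1-2/p_0}=\varphi_n$. Since $V\le CK_*/K_0$,
$$K_0^{2\delta}V/n\le C\varphi_n,\qquad\sqrt{K_0V/n}\le C\sqrt{K_*/n}\le CK_0/\sqrt n\le C\varphi_n.$$
Lemma 1 and (14) complete the proof. $\square$

*Proof of Theorem 2.* (i) Let $\psi_n=r_n+(\log n/n)^{2s/(4s+1)}$ and $K_0=\psi_n^{-1/(2s)}$. Then
$$K_0\le n^{1/(2s+2\delta+1)}\wedge(n/\log n)^{1/(4s+1)}.$$
The scales $K<\log n$ contribute at most $C\log n/\sqrt n=o(\psi_n)$. By Propositions 1 and 2(ii), the scales $\log n\le K\le K_0$ contribute at most
$$C\big(K_0^{2\delta+1}/n+\sqrt{K_0\log n/n}\big)\le C\psi_n.$$
By (2), the remaining scales contribute at most $CK_0^{-2s}=C\psi_n$.

(ii) If $s<\delta-1/2$, the proof of Theorem 1 applies, with (13) used for $K<\log n$. Otherwise, take $K_0=S_0=n^{1/(2s+2\delta+1)}$. Proposition 1 and (13) give $\mathcal R_j\le CK^{2\delta+1}/n$ for $K\le K_0$, and these terms sum to at most $Cr_n$. Lemma 1 applies with $\varphi=r_n$. $\square$

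### 6.4 Proof of Theorem 3

Dividing the data by $\epsilon$, we may assume that $\epsilon=1$. Let $P_{f,g}$ be the law of one curve. For two pairs $(f,g)$ and $(f',g')$, with $f$ and $f'$ trigonometric polynomials, put
$$\Xi=\sum_{k\ge1}\frac1{k!}\sum_{\ell_1,\dots,\ell_k\in\mathbb Z}\big|\gamma_\Sigma\,\theta_{\ell_1}\cdots\theta_{\ell_k}-\gamma'_\Sigma\,\theta'_{\ell_1}\cdots\theta'_{\ell_k}\big|^2,\qquad\Sigma=\ell_1+\dots+\ell_k.$$

**Lemma 2** *If $\|f\|\vee\|f'\|\le\rho\le1/2$, then*
$$\|P_{f,g}^{\otimes n}-P_{f',g'}^{\otimes n}\|_{TV}^2\le n\big(4\,\Xi+2e^{-1/(4\rho^2)}\big).$$

*Proof.* With respect to the Wiener measure $P_0$, the law $P_{f,g}$ has density
$$\mathcal L=\int_0^1\exp\Big(\int_0^1f(t-x)\,dY(t)-\|f\|^2/2\Big)g(x)\,dx.$$
Define $\mathcal L'$ likewise. Then
$$\mathbb E_0(\mathcal L\mathcal L')=\iint\exp\big(\langle f(\cdot-x),f'(\cdot-x')\rangle\big)g(x)g'(x')\,dx\,dx'.$$
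Expanding the exponential and using the Parseval formula gives $\mathbb E_0(\mathcal L-\mathcal L')^2=\Xi$.

Let $\Omega=\{\int(f\star g)\,dY\ge-1\}$. On $\Omega$, the Jensen inequality gives $\mathcal L\ge e^{-9/8}\ge1/4$, so
$$(\sqrt{\mathcal L}-\sqrt{\mathcal L'})^2\le4(\mathcal L-\mathcal L')^2.$$
Off $\Omega$, we bound the left-hand side by $\mathcal L+\mathcal L'$. Under either law, $\int(f\star g)\,dY$ is a variable bounded by $\rho^2\le1/4$ plus a centered Gaussian variable of variance at most $\rho^2$. Each law thus gives $\Omega^c$ probability at most $e^{-1/(4\rho^2)}$.

Finally, the squared total variation distance between the products is at most $n\,\mathbb E_0(\sqrt{\mathcal L}-\sqrt{\mathcal L'})^2$. $\square$

*A common reduction.* In each case, $K$ is of the order of a positive power of $n$, and we use
$$f(t)=2a\sum_{\ell\in\mathcal A}\sigma_\ell v_\ell\cos(2\pi\ell t).$$
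Here $\mathcal A\subset I_j$, the $\sigma_\ell$ are independent uniform signs, and $v\in\{1,2\}^{\mathcal A}$ is independent of $\sigma$. The amplitude satisfies
$$\kappa K^{-2s}/2\le|\mathcal A|a^2\le\kappa K^{-2s},$$
where $\kappa\le1$ is a small constant. Thus $\|f\|^2\le\rho^2:=8|\mathcal A|a^2$.

The prior contains independent uniform binary parameters, specified in each case below. We shall check that changing any one of them gives $\Xi\le C\kappa/n$. For small $\kappa$, Lemma 2 then bounds the total variation distance by $1/2$. Any guess of that parameter is therefore wrong with prior probability at least $1/4$. Changing the parameter moves each coefficient $\theta_\ell$ that it controls by at least $a$. By Assouad's argument (Tsybakov 2009, Section 2.7), the Bayes risk is at least $|\mathcal A|a^2/16$.

It remains to control the Besov norm of $f$. Only the $7K$ coefficients in $\beta^{(j)}$ can be non-zero. By the Khintchine inequality, each has $p$-th absolute moment at most $C(|\mathcal A|a^2/K)^{p/2}$. The expected Besov norm is therefore at most $CK^sa\sqrt{|\mathcal A|}\le C\sqrt\kappa$. So $f\notin B^s_{p,r}(M)$ with prior probability at most $C\sqrt\kappa$.

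Project any estimator onto the $\mathbb L^2$ ball of radius $\rho$. On the support of the prior, this does not increase the loss, and it makes the loss at most $4\rho^2$. Consequently, for small $\kappa$,
$$R_n\ge|\mathcal A|a^2\big(1/16-C\sqrt\kappa\big)\ge cK^{-2s}.\tag{15}$$

*Proof of (i).* Let $K$ be the least power of two above $n^{1/(4s+2)}$. Take $\mathcal A=I_j$ and $a^2=\kappa K^{-2s-1}$. The binary parameters are the $v_\ell$. Define $g$ by $\gamma_0=1$ and
$$\gamma_\ell=\begin{cases}\gamma^0_\ell/(2v_{|\ell|}),&\text{if }|\ell|\in I_j,\\\gamma^0_\ell/2,&\text{for the other }\ell\ne0.\end{cases}$$
This function is uniformly within $CK^{1-\delta}$ of $(1+g_0)/2\ge1/2$. It is thus a density, and it belongs to $\mathcal G(g_0)$.

Change $v_{\ell_0}$. The term $k=1$ of $\Xi$ vanishes, because $\gamma_\ell\theta_\ell$ does not depend on $v$. For $k\ge2$, each summand is at most $4(2a)^{2k}|\gamma^0_\Sigma|^2$. It vanishes unless some $\ell_i=\pm\ell_0$ or $\Sigma=\pm\ell_0$.

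- Over the tuples with some $\ell_i=\pm\ell_0$, the sum of $|\gamma_\Sigma^0|^2$ is at most $2k(2K)^{k-2}\|g_0\|^2$.
- Over the tuples with $\Sigma=\pm\ell_0$, it is at most $2(2K)^{k-1}C_g^2K^{-2\delta}\le C(2K)^{k-2}$.

Since $Ka^2\le1$,
$$\Xi\le C\sum_{k\ge2}\frac k{k!}(2a)^{2k}(2K)^{k-2}\le Ca^4\le C\kappa/n.$$
Now (15) gives (i).

*Proof of (ii).* Let $K$ be the least power of two above $n^{1/(4s+1)}$, and take again $\mathcal A=I_j$ and $a^2=\kappa K^{-2s-1}$. There is now a single binary parameter. Either all $v_\ell=1$ and $g=g_0$, or all $v_\ell=2$ and $g=(1+g_0)/2$. The term $k=1$ of $\Xi$ vanishes again, and
$$\Xi\le C\sum_{k\ge2}\frac1{k!}(2a)^{2k}(2K)^{k-1}\|g_0\|^2\le CKa^4\le C\kappa/n.$$
Now (15) gives (ii).

*Proof of (iii).* Take $g=g_0$ and all $v_\ell=1$. The binary parameters are the signs $\sigma_\ell$. Let $K$ be the least power of two above $n^{1/(2s+2\delta+\vartheta)}$, and put
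$$N=\lfloor K^\vartheta/8\rfloor,\qquad a^2=\kappa K^{-2s}/N,\qquad\varrho=1/(2\delta).$$
By the definition of $\vartheta$, we have $a^2N^{2\delta}\le1$, that is, $Na^{2\varrho}\le1$.

We choose $\mathcal A$ at random. Let $U_1,\dots,U_N$ be independent and uniform on $I_j$, and define
$$\Xi_i=\sum_{k\ge1}\frac{a^{2k}}{k!}\sum\big|\gamma_{\pm U_{i_1}\pm\dots\pm U_{i_k}}\big|^2.$$
The inner sum runs over all signs and all $(i_1,\dots,i_k)$ in which $i$ occurs an odd number of times. It has at most $2k(2N)^{k-1}$ terms.

In each term the coefficient of $U_i$ is odd, hence non-zero. Given the other variables, the index of $\gamma$ is therefore uniform on $K$ distinct integers. By (A$_g$) and $|\gamma_\ell|\le1$, at most $Cx^{-\varrho}$ integers $\ell$ satisfy $|\gamma_\ell|^2>x$. So each term exceeds $x$ with probability at most $Cx^{-\varrho}/K$.

We use the classical addition inequality in weak $\mathbb L^\varrho$, for $\varrho<1$. If $V_\iota\ge0$ and $\mathbb P(V_\iota>x)\le A_\iota x^{-\varrho}$ for all $x>0$, then
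$$\mathbb P\Big(\sum_\iota V_\iota>x\Big)\le\sum_\iota\mathbb E\big(1\wedge(V_\iota/x)\big)\le\frac{x^{-\varrho}}{1-\varrho}\sum_\iota A_\iota.$$
It yields
$$\mathbb P(\Xi_i>x)\le\frac C{Kx^\varrho}\sum_{k\ge1}\frac{k(2N)^{k-1}a^{2k\varrho}}{(k!)^\varrho}\le\frac{Ca^{2\varrho}}{Kx^\varrho}.$$
This is at most $1/4$ for $x=C_2a^2K^{-2\delta}$, where $C_2$ is a large constant independent of $\kappa$. In addition, $U_i$ coincides with another $U_{i'}$ with probability at most $N/K\le1/8$.

Hence there is a realization in which at least $N/2$ indices $i$ have $\Xi_i\le C_2a^2K^{-2\delta}$ and an unrepeated $U_i$. Let $\mathcal A$ be the set of these $U_i$. Changing the sign at $U_i$ affects only the tuples in which $\pm U_i$ occurs an odd number of times. Therefore
$$\Xi\le4\,\Xi_i\le C\kappa K^{-2s-2\delta-\vartheta}\le C\kappa/n,$$
and (15) gives (iii). $\square$
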